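# Exact Limits of Gaussian Random Feature Pruning for Classification with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Most random features can be discarded after training. We ask how many must be kept when the number $J$ of classes is large. We consider Gaussian random features, affine class scores, equally likely classes and unit-norm inputs, with $J\to\infty$ and $\log J\ll k\le\exp(J^{o(1)})$ retained features.

Suppose that the effective dimension of the data is much larger than $J$ and at least $kJ^{1-o(1)}$, and that the pool has $K\le\exp(J^{1-c})$ features for a fixed $c>0$. For otherwise arbitrary data, no $k$ features, however selected and retrained, classify asymptotically more of the data than the kernel covers with one-sided margin $(1-o(1))\sqrt{2\log J/k}$. Unselected features attain this limit, for ordinary prediction if the classes are orthogonal and for lists of $J^{o(1)}$ labels in general. The exponent of $J$ in the dimension condition cannot be lowered.

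We also treat larger pools when the class means are orthogonal, have length $\gamma\to0$, are leading principal directions, and are orthogonal to the within-class variation. For $\log K=o(J/\gamma^2)$, vanishing error takes $(2+o(1))\log J/(\beta\gamma^2)$ features, where $\beta\ge1$ solves $\beta-1-\log\beta=2J^{-1}\log K$. Ranking by the Fisher score attains this minimum.

## 1. Introduction

Weighted sums of random kitchen sinks [2] draw many features at random and train only a linear read-out. Classifiers of this kind, such as MINIROCKET [3], are highly redundant, and supervised pruning removes most of their features at little cost [1, 4].

Omidi, Seyfe and Valaee [1] ask how far such pruning can go, particularly with many classes, before label prediction suffers. They rank the features by the norms of their trained weights, locate a change point of the risk along this ranking, and filter the survivors with the Fisher test. Their guarantee concerns locating the change point. It does not say how many features are needed, or whether another subset would do better.

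Random projection gives sufficient conditions. A margin survives projection to a number of dimensions that is inversely quadratic in the margin, up to logarithmic factors [5, 6], and this extends to several classes [7]. Lower bounds for random features are usually worst-case over a class of targets [8]. They leave open whether selection and retraining can do much better on a given distribution. Precise results on selection are known for squared loss [9, 10] and for models in which a few features are planted as informative [11, 12].

The closest sharp results concern memorizing independent random points. They include Cover's binary capacity [13], the statistical-physics analysis of multi-class perceptrons [14], neighborliness thresholds [15], and the recent capacity theorem for linear associative memories [16]. The last of these has the same extreme-value factor $2\log J$ as our results. None of them treats general data distributions or selection from a pool.

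Our contributions, under the standing assumptions of Section 2, are the following.

- We bound the accuracy of every subset and every affine read-out by the margin profile of the kernel, for any distribution of sufficiently high effective dimension and any pool that is not too large (Theorem 2).
- We show that unselected features attain this bound, for short lists of labels or for orthogonal classes. This determines the whole curve of accuracy against the number of features (Corollary 1).
- For the orthogonal-means model of Section 6, we find the exact gain from selection and prove that Fisher ranking is asymptotically optimal among all subsets (Theorem 3). The gain disappears unless the pool is exponential in $J$.

The main new tool is Proposition 1. It shows that a small decision cell lies in a distant half-space, apart from an exceptional set that carries only $O(\log J)$ nats about the weights of its class.

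Sections 2 and 3 set up the problem. Section 4 gives the pruning rule, Section 5 the converse, and Section 6 the result on the Fisher test. Section 7 contains examples, and Section 8 concludes. The main proofs are in the appendices.

### 1.1. Notations

We write $[J]=\{1,\dots,J\}$ and $t_+=\max(t,0)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto $V$ is $\Pi_V$, the standard Gaussian measure on $\mathbb R^k$ is $\mu$, and KL denotes relative entropy. Logarithms are natural.

The symbols $P,E_P$ refer to the data, and $\mathbb P,\mathbb E$ to the features. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Gaussian Random Kitchen Sinks

Let $(x,y)\sim P$, where $x$ is a unit vector in $\mathbb R^M$ and $y$ is uniform on $[J]$. One may regard $x$ as the image of a raw input under a normalized kernel map. No bound below depends on $M$. The law $P$ may be a population or a balanced training set.

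The pool consists of the features
$$\phi_i(x)=\langle\theta_i,x\rangle,\qquad \theta_1,\dots,\theta_K\ \text{i.i.d. }N(0,I_M).$$
Each feature is thus a Gaussian process whose covariance is the kernel, as in [17]. We make no claim for other feature laws, for which Gaussian equivalence can fail [18].

For $S\subseteq[K]$ with $|S|=k$, let $\Theta_S$ be the matrix with rows $\theta_i$, $i\in S$. A *read-out* is a list of affine functions $\ell_1,\dots,\ell_J$ on $\mathbb R^k$.

**Definition 1 (Optimal accuracy).** The top-$r$ accuracy of a subset and a read-out is
$$\mathrm{acc}_r=P\big(\#\{j:\ell_j(\Theta_Sx)\ge\ell_y(\Theta_Sx)\}\le r\big).$$
Its supremum over all $S$ of size $k$ and all read-outs is $\mathrm{Acc}_r(k)$.

The case $r=1$ is the probability of correct classification, with ties counted as errors. The supremum is taken after the pool is drawn and with full knowledge of $P$. An upper bound on it therefore applies to every selection and training method.

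**Standing assumptions.** All quantities not declared fixed may depend on $J$, and
$$J\to\infty,\qquad k\le K,\qquad k/\log J\to\infty,\qquad \log k\le J^{o(1)},\qquad r\le J^{o(1)}.$$

## 3. Feature Selection Through the Margin Profile

**Definition 2 (Margin profile).** *Templates* are vectors $f_1,\dots,f_J$ of norm at most one. For $\gamma>0$, put
$$\alpha_j(\gamma)=\sup_{|f|\le1}P(\langle f,x\rangle\ge\gamma\mid y=j),\qquad \alpha(\gamma)=\frac1J\sum_j\alpha_j(\gamma).$$

Thus $\alpha(\gamma)$ is the largest fraction of the data that responds to its own template by at least $\gamma$.

**Definition 3 (Effective dimension).** Put $\Sigma=E_P[xx^T]$, $\Sigma_j=E_P[xx^T\mid y=j]$ and $D=1/\|\Sigma\|$.

A template responds to a random input by at most $D^{-1/2}$ in root mean square. This is why the margin is measured from zero.

**Definition 4 (Selection gain).** Let $I(b)=b-1-\log b$. The selection gain is the solution $\beta\ge1$ of
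$$I(\beta)=\frac{2\log K}{J}.$$

We have $\beta\asymp1+J^{-1}\log K$, and $\beta\to1$ exactly when $\log K=o(J)$. We will use the elementary inequality
$$I((1+\epsilon)b)-I(b)\ge b\,I(1+\epsilon)\qquad(b\ge1,\ \epsilon>0).\tag{1}$$

## 4. Ranking by Template Weights

**Algorithm 1.** The input is a list of templates chosen independently of the pool.

1. Choose a $J$-dimensional subspace $V$ containing the templates.
2. Keep the set $S$ of the $k$ features with the largest $|\Pi_V\theta_i|$.
3. Give class $j$ the score $\sum_{i\in S}\langle\theta_i,f_j\rangle\phi_i(x)$.

For orthonormal templates, step 2 ranks the features by the Euclidean norms of their weight columns. The selected sets are nested in $k$, and there is no retraining.

**Theorem 1.** *Fix $\delta>0$. Suppose that $\beta J/D\to0$ and $k\beta\gamma^2\ge(2+\delta)\log J$. Then Algorithm 1 has the following guarantees.*

*(i) If $rD\gamma^2/J\to\infty$, then $\mathrm{acc}_r\ge P(\langle f_y,x\rangle\ge\gamma)-o_{\mathbb P}(1)$.*

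*(ii) If $D\gamma^2\ge J^{1-o(1)}$, then for every fixed $\eta>0$,*
$$\mathrm{acc}_1\ge P\big(\langle f_y,x\rangle\ge\gamma,\ \ \langle f_y-f_j,x\rangle\ge\eta\gamma\ \text{ for all }j\ne y\big)-o_{\mathbb P}(1).$$

*Proof.* See Appendix A. ∎

The proof is the random projection argument of [5, 6], with the constant and the effect of selection tracked.

## 5. Theoretical Analysis of Optimal Pruning

Our main result is the converse. Nontrivial accuracy occurs only when the read-out has more parameters than the data have effective dimensions. One therefore cannot use a union bound over read-outs.

**Theorem 2.** *Fix $a\in(0,1]$, $\delta\in(0,2a)$ and $\epsilon>0$. There is $c>0$ with the following property. If*
$$D/J\to\infty,\qquad D\ge kJ^{a-o(1)},\qquad k\log K\le cD\log J,$$
*and if $k\gamma^2\le(2a-\delta)\log J$, then w.h.p.*
$$\mathrm{Acc}_r(k)\le\alpha(\gamma)+\epsilon.$$

*Proof.* See Appendix B. ∎

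Call the classes *orthogonal* if they are supported on mutually orthogonal subspaces.

**Corollary 1 (Margin law).** *Suppose that $D/J\to\infty$, $D\ge kJ^{1-o(1)}$ and $k\log K=o(D\log J)$. Suppose also that either $r\gg kJ/(D\log J)$ or the classes are orthogonal. Then for all fixed $\delta,\epsilon\in(0,1)$, w.h.p.*
$$\alpha\Big((1+\delta)\sqrt{\tfrac{2\log J}{k}}\Big)-\epsilon\ \le\ \mathrm{Acc}_r(k)\ \le\ \alpha\Big((1-\delta)\sqrt{\tfrac{2\log J}{k}}\Big)+\epsilon.$$
*The first $k$ features of the pool achieve the lower bound.*

*Proof.* The upper bound is Theorem 2 with $a=1$. For the lower bound, apply Theorem 1 with nearly optimal templates to the pool formed by the first $k$ features, for which $\beta\to1$. Use part (i) under the condition on $r$. For orthogonal classes, project each template onto the subspace of its class and use part (ii). ∎

Under the dimension conditions, some $r=J^{o(1)}$ always qualifies. The pool condition holds whenever $\log K\le J^{1-c}$ for a fixed $c>0$. Some restriction is unavoidable for $r=1$, because two classes may have the same distribution.

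## 6. Further Pruning from Large Pools via the Fisher Test

To see exactly when selection starts to help, consider the *orthogonal-means model*
$$x=\gamma e_y+\sigma u,\qquad\sigma=\sqrt{1-\gamma^2}.\tag{2}$$
Here $e_1,\dots,e_J$ are orthonormal, and $u$ is a random unit vector orthogonal to all of them, with
$$E_P[u\mid y]=0,\qquad \sigma^2E_P[uu^T]\preceq\frac{\gamma^2}{J}I_M.\tag{3}$$
The second condition says that the class means are leading principal directions, so $D=J/\gamma^2$. The law of $u$ is otherwise arbitrary and may depend on the class.

Up to a common factor, the Fisher score of feature $i$ is $v_1(i)/v_2(i)$, where
$$v_1(i)=\mathrm{Var}_P\big(E_P[\phi_i\mid y]\big),\qquad v_2(i)=E_P\,\mathrm{Var}_P(\phi_i\mid y).$$

**Theorem 3.** *Assume (2) and (3), with $\gamma\to0$ and $\log K=o(J/\gamma^2)$. Put*
$$k^*=\frac{2\log J}{\beta\gamma^2},$$
*and fix $\delta>0$.*

*(i) If $k\ge(1+\delta)k^*$, the $k$ features with the largest Fisher scores admit a read-out with $\mathrm{acc}_1=1-o_{\mathbb P}(1)$. Algorithm 1 with $f_j=e_j$ has the same guarantee.*

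*(ii) If $k\le k^*/(1+\delta)$, then $\mathrm{Acc}_r(k)\le1-\epsilon$ w.h.p., where $\epsilon>0$ depends only on $\delta$.*

*Proof.* See Appendix C. ∎

In this model, searching all $\binom Kk$ subsets gains nothing at first order over one pass of the Fisher test. If $\log K=o(J)$, it gains nothing over random pruning either.

## 7. Examples and Sharpness

### 7.1. Fitting unrelated examples

Let $P$ be uniform on $nJ$ orthonormal inputs, with $n\to\infty$ inputs per class. Then $D=nJ$ and $\alpha(\gamma)=\min\{1,\lfloor\gamma^{-2}\rfloor/n\}$. For $k\asymp n\log J$ and $\log K=o(J)$, Corollary 1 gives
$$\mathrm{Acc}_1(k)=\min\Big\{1,\frac{k}{2n\log J}\Big\}+o_{\mathbb P}(1).$$
The corner of this curve matches the Donoho–Tanner threshold for exposing a single class as a face [15]. The model also satisfies (2) and (3) with $\gamma^2=1/n$. For $\log K=o(nJ)$, Theorem 3 therefore moves the threshold for vanishing error to $2n\log J/\beta$.

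### 7.2. The dimension condition is sharp

Fix $a\in(0,1)$ and $\delta>0$. Take $J=J_1J_2$ classes, arranged in $J_1=J^{a+o(1)}$ groups of size $J_2$. Put $\gamma_0=1/J$ and $n=\lceil J^2\sqrt{\log J}\rceil$.

Give each group $g$ a unit vector $e_g$ and a copy $u_g(t)$ of the trigonometric moment curve $n^{-1/2}(\cos lt,\sin lt)_{l\le n}$, all in mutually orthogonal subspaces. Class $(g,i)$ is uniform on the points
$$\gamma_0e_g+\sqrt{1-\gamma_0^2}\;u_g(t),\qquad t=\frac{2\pi(i+J_2p)}{nJ_2},\quad p\in[n].$$
Let $k=K=\lceil(2+\delta)J^2\log J_1\rceil$. Then $D=J_1J^2=kJ^{a-o(1)}\gg J$. The $n$ curve points of a class are orthonormal, so Chebyshev's inequality gives
$$\alpha((1+\delta)\gamma_0)\le\frac{1}{n\delta^2\gamma_0^2}\to0.$$

Nevertheless, $\mathrm{Acc}_1(k)\to1$ in probability. Theorem 1(ii) supplies scores that identify the group. Since $k\ge2n+1$, the feature map is almost surely injective on the span of each group. On that group, $\cos(nt-2\pi i/J_2)$ is therefore a linear function of the features. Adding a small multiple of it to the group score gives a score for class $(g,i)$ that identifies the class.

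As $\delta$ is arbitrary, the constant $2a$ in Theorem 2 is optimal. In particular, Corollary 1 fails if $J^{1-o(1)}$ is replaced by any smaller power of $J$.

### 7.3. The squared-loss change point can be much later

The functions $\sqrt J\,\mathbf 1\{y=j\}$ are orthonormal in $L^2(P)$. Hence any $k$ features and an intercept leave a one-hot squared risk of at least $1-(k+1)/J$.

In model (2) with $K\ge M$, the full pool has squared risk zero. The squared risk thus reaches its minimum only at some $k\ge J-1$. Under the assumptions of Theorem 3, however, $k^*=o(J)$ whenever $\gamma^2\gg J^{-1}\log J$. Classification is then complete before the squared risk has fallen by more than $o(1)$.

## 8. Conclusion

For Gaussian features, many classes, high effective dimension and pools of moderate size, the margin profile of the kernel determines how far one can prune. This holds for short lists of labels in general, and for single labels when the classes are orthogonal. In the orthogonal-means model, selection saves exactly the factor $\beta$, and the Fisher test achieves it. We have not treated non-Gaussian features or the sample size needed to learn the templates.

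## Appendix A. Proof of Theorem 1

In this appendix, probabilities are joint over the pool and $(x,y)$. If a bad event has joint probability $o(1)$, its probability given the pool is $o_{\mathbb P}(1)$, by Markov's inequality.

For later use we allow $d=\dim V\in\{J-1,J\}$. Put $\rho_i=|\Pi_V\theta_i|$ and $\xi_i=\langle\theta_i,\Pi_{V^\perp}x\rangle$. We use only three properties of $S$:

- **(P1)** $S$ is a function of $(\rho_i,\Pi_{V^\perp}\theta_i)_{i\le K}$.
- **(P2)** $\rho_i^2=(1+o_{\mathbb P}(1))\beta J$ uniformly over $i\in S$.
- **(P3)** $\sum_{i\in S}\xi_i^2\le(1+o_{\mathbb P}(1))k$.

**Algorithm 1 has these properties.** Property (P1) is clear. Property (P3) holds because the $\xi_i$ are independent of $S$. For (P2), Chernoff's bound and Stirling's formula give, for $b\ge1$ and an absolute constant $c_0>0$,
$$\mathbb P(\chi_d^2\ge bJ)\le e^{-JI(b)/2},\qquad \mathbb P(\chi_d^2\ge bd)\ge\frac{c_0}{b\sqrt J}\,e^{-JI(b)/2}.$$
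Fix $\epsilon>0$ and recall that $K=e^{JI(\beta)/2}$. By (1), w.h.p. no $\rho_i^2$ exceeds $(1+\epsilon)\beta J$.

If $\beta\ge1+\epsilon$, the number of $i$ with $\rho_i^2\ge\beta d/(1+\epsilon)$ is binomial. By (1), its mean is at least exponential in $J$, so it exceeds $k$ w.h.p. If $\beta<1+\epsilon$, the first $k$ features w.h.p. all have $\rho_i^2\ge(1-\epsilon)J$, because $\log k=o(J)$. This proves (P2).

**The scores.** Condition on $(x,y)$ and on the variables in (P1). The directions $\omega_i=\Pi_V\theta_i/\rho_i$ are independent and uniform on the unit sphere of $V$. The score of class $j$, divided by $k\beta$, is
$$\frac1{k\beta}\sum_{i\in S}\rho_i^2\langle\omega_i,f_j\rangle\langle\omega_i,\Pi_Vx\rangle+n_j,\qquad n_j=\frac1{k\beta}\sum_{i\in S}\rho_i\xi_i\langle\omega_i,f_j\rangle.$$

The first term has mean $\bar\rho\langle f_j,x\rangle$, where $\bar\rho=\sum_{i\in S}\rho_i^2/(k\beta d)=1+o_{\mathbb P}(1)$. The variables $d\langle\omega_i,f_j\rangle\langle\omega_i,\Pi_Vx\rangle$ have subexponential norm $O(|\Pi_Vx|)$. Since $k\gg\log J$, Bernstein's inequality bounds the deviations from the mean, w.h.p. for all $j$, by
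$$O\big(|\Pi_Vx|\sqrt{\log J/k}\big)=O\big(\gamma\sqrt\beta\,|\Pi_Vx|\big).$$
This is $o_{\mathbb P}(\gamma)$, because $E_P|\Pi_Vx|^2\le J/D$.

A coordinate of $\omega_i$ is subgaussian with variance proxy $1/d$. By (P2) and (P3), each $n_j$ is therefore subgaussian with variance proxy at most
$$\frac{1+o_{\mathbb P}(1)}{k\beta}\le\frac{(1+o_{\mathbb P}(1))\gamma^2}{(2+\delta)\log J}.$$
Hence w.h.p. $\max_j|n_j|\le(1-3\eta_0)\gamma$ for some $\eta_0=\eta_0(\delta)>0$. Over any set of $J^{o(1)}$ classes determined by $(x,y)$, the maximum is $o_{\mathbb P}(\gamma)$.

**Conclusion.** Call $j$ a *candidate* if $\langle f_j,x\rangle>\eta_0\gamma$. Outside an event of probability $o(1)$, the condition $\langle f_y,x\rangle\ge\gamma$ implies that $y$ beats every non-candidate. The expected number of candidates is at most $J/(D\eta_0^2\gamma^2)$.

In case (i), there are w.h.p. at most $r$ candidates. In case (ii), there are w.h.p. at most $J^{o(1)}$ of them. Their score errors are then $o_{\mathbb P}(\gamma)$, so a gap of $\eta\gamma$ makes $y$ the winner. ∎

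## Appendix B. Proof of Theorem 2

We prove three lemmas and two propositions, and then combine them. The following known facts are used.

- **(F1)** If $U$ is convex, then $t\mapsto\mu(U\le t)$ is log-concave [19]. A density proportional to $e^{-U(z)-c|z|^2/2}$ has covariance at most $I_k/c$ [20].
- **(F2)** A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$. It exceeds its mean by $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$ [21]. For fixed $S$ and $A$, the Chevet–Gordon inequality gives $\mathbb E\|\Theta_SA\|\le\sqrt k\|A\|+\|A\|_F$ [22].
- **(F3)** For probability measures $\pi,\nu$ and $\Phi\ge0$, we have $\int\Phi\,d\pi\le\mathrm{KL}(\pi\|\nu)+\log\int e^\Phi d\nu$ [21]. Since Gaussians maximize entropy, a law $\pi$ with mean $m$ and covariance $Q$ satisfies $2\,\mathrm{KL}(\pi\|\mu)\ge|m|^2+\operatorname{tr}Q-k-\log\det Q$.
- **(F4)** Let $X_1,\dots,X_n\sim\mu$ be jointly Gaussian, with joint covariance at most $\operatorname{diag}(I_k/c_1,\dots,I_k/c_n)$. Then $\mathbb E\prod_iF_i(X_i)^{c_i}\le\prod_i(\int F_i\,d\mu)^{c_i}$ for measurable $F_i\ge0$ [23, Theorem 1(i)].

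For a convex Lipschitz function $G$ on $\mathbb R^k$ and $w\in\mathbb R^k$, define
$$\psi_G(w)=\log\int e^{\langle w,z\rangle-G(z)}d\mu(z),\qquad h_{G,w}(z)=\langle w,z\rangle-G(z)-\psi_G(w).$$
Let $p_{G,w}$ be the probability measure $e^{h_{G,w}}\mu$, and put $H_G(w)=\mathrm{KL}(p_{G,w}\|\mu)$.

### B.1. Splitting off a linear part

The next proposition is in the spirit of Eldan's low-complexity decompositions [24], and its last step is Maurey's averaging argument [25]. It needs no bound on the complexity of $G$.

**Proposition 1.** *For each convex Lipschitz $G$ and integer $s\ge1$, there is a probability measure $\nu_G$ on $\mathbb R^k$ with the following property. For every $w$ there is a random vector $\tilde w$ such that, with $v=w-\tilde w$ and $H=H_G(w)$,*
$$h_{G,w}(z)=\langle v,z\rangle-\tfrac12|v|^2+h_{G,\tilde w}(z)+\Delta\qquad\text{for all }z.\tag{4}$$
*Here $\Delta$ does not depend on $z$, the expectation of $v$ is the mean of $p_{G,w}$, and*
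$$\mathrm{KL}(\mathrm{law}(\tilde w)\|\nu_G)\le3sH,\qquad E\Delta_+\le4H/\sqrt s.$$

*Proof.* Let $T(\zeta)$ be the mean of the density proportional to $\exp(\langle\zeta,z\rangle-G(z)-|z|^2)$. The map $T$ is a gradient, and $\nabla T$ is the covariance of this density. By (F1), $0\prec\nabla T\preceq I_k/2$. So $T$ is a diffeomorphism onto an open set, and it depends only on $G$.

Take independent $Z\sim p_{G,w}$ and $Z_0\sim\mu$. Put
$$X=\frac{Z+Z_0}{\sqrt2},\qquad X'=\sqrt2\,T(w+\sqrt2X)=:X+b(X),\qquad Q=I_k+\nabla b(X).$$
Given $X$, the density of $Z$ is the one defining $T(w+\sqrt2X)$. Hence $\sqrt2Z-X$ has conditional mean $b(X)$ and conditional covariance $Q$. If $Z$ had law $\mu$, then $X$ and $\sqrt2Z-X$ would be independent with law $\mu$. The chain rule and (F3) therefore give
$$H\ge\mathrm{KL}(X\|\mu)+\tfrac12E|b|^2+\tfrac12E\,\Xi,\qquad \Xi=\operatorname{tr}Q-k-\log\det Q\ge0.\tag{5}$$

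The density of $X$ relative to $\mu$ is $\pi^{-k/2}\int e^{h_{G,w}(z)-|z-x/\sqrt2|^2}dz$, and its logarithmic gradient is $b(x)$. Since $b$ is Lipschitz and $X$ has Gaussian tails, we may integrate by parts to get
$$E\langle X,b\rangle=E|b|^2+E(\operatorname{tr}Q-k).$$
The change of variables $X\mapsto X'$ now yields
$$\begin{aligned}\mathrm{KL}(X'\|\mu)&=\mathrm{KL}(X\|\mu)-E\log\det Q+E\langle X,b\rangle+\tfrac12E|b|^2\\&=\mathrm{KL}(X\|\mu)+\tfrac32E|b|^2+E\,\Xi\ \le\ 3H.\end{aligned}$$

Next observe that
$$w-\sqrt2\,b(X)=T^{-1}(X'/\sqrt2)-\sqrt2X'=:F(X'),$$
where the function $F$ does not depend on $w$. Extend $F$ by zero to all of $\mathbb R^k$.

Let $\tilde w$ be the average of $s$ independent copies of $F(X')$. Let $\nu_G$ be the law of the same average when the arguments have law $\mu$. Data processing gives the bound $3sH$.

The vector $v$ is an average of $s$ independent copies of $\sqrt2\,b(X)$. Thus $Ev=EZ=\nabla\psi_G(w)=:m$. By (5), $E|v|^2\le4H$ and $E|v-m|^2\le4H/s$.

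Identity (4) holds with $\Delta=\psi_G(\tilde w)-\psi_G(w)+\frac12|v|^2$. By (F1), $\nabla^2\psi_G\preceq I_k$, and so $\Delta\le\langle v,v-m\rangle$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2. Reducing read-outs to a finite family

The following lemma is a form of the comparison between half-space depth and the Cramér transform in [26].

**Lemma 1.** *If $U$ is convex and Lipschitz and $\mu(U\le0)\le q\le e^{-2}$, then $\int e^{-tU}d\mu\le eq\log(1/q)$ for some $t>0$.*

*Proof.* If $\mu(U<0)=0$, let $t\to\infty$. Otherwise, the concave function $s\mapsto\log\mu(U\le s)$ has a supergradient $\lambda>0$ at zero. Then $\mu(e^{-\lambda U}\ge u)\le q/u$ for all $u>0$. Integrating this tail bound gives $\int e^{-(1-\epsilon)\lambda U}d\mu\le q^{1-\epsilon}/\epsilon$. Take $\epsilon=1/\log(1/q)$. ∎

Fix $a\in(0,1]$ and $\tau\in(0,a/4)$, and put
$$L=(a-3\tau)\log J,\qquad B=(kJ)^2,\qquad\Omega=\{z:1+\|z\|_1\le B\}.$$

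**Proposition 2.** *For large $J$, there is a deterministic family $\mathcal N$ of $J$-tuples of convex Lipschitz functions, with*
$$\log|\mathcal N|=O\big((kJ^{a-\tau}+J)\log(kJ)\big),$$
*that has the following property. Let $(z,y)$ be any random pair in $\mathbb R^k\times[J]$ with $y$ uniform. Let a read-out have top-$r$ accuracy $\mathrm{acc}_r$ on this pair. Then there are $(G_j)\in\mathcal N$ and vectors $w_j$ with $H_{G_j}(w_j)\le L$ such that*
$$P\big(h_{G_y,w_y}(z)\ge L-1\big)\ge\mathrm{acc}_r-P(z\notin\Omega)-3rJ^{-\tau}.$$

*Proof.* **Step 1: sample competitors.** We use random sampling in the manner of Clarkson and Shor [27]. Put $m=\lceil J^{a-\tau}\rceil$ and $q=J^{2\tau-a}$. Draw $g_1,\dots,g_m$ independently and uniformly from the list $\ell_1,\dots,\ell_J$. Define the cells $\mathcal C_j=\{\ell_j>\max_ig_i\}$.

By exchangeability, $J^{-1}\sum_j\mu(\mathcal C_j)$ has expectation at most $1/m$. So the expected fraction of classes with $\mu(\mathcal C_j)>q$ is at most $J^{-\tau}$. If $y$ is among the top $r$ labels at $z$, then $z\notin\mathcal C_y$ with probability at most $rm/J\le2rJ^{-\tau}$.

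Call $j$ *good* if $\mathcal C_j\neq\emptyset$ and $\mu(\mathcal C_j)\le q$. We can fix the $g_i$ so that
$$P(y\text{ is good and }z\in\mathcal C_y)\ge\mathrm{acc}_r-3rJ^{-\tau}.$$
For classes that are not good, take $G_j=0$ and $w_j=0$.

**Step 2: round.** For an affine function $e$, let $\|e\|_\infty$ be its largest coefficient in absolute value, including the intercept. Then $|e|\le B\|e\|_\infty$ on $\Omega$. Moreover, for $e\ne0$,
$$\mu(0\le e\le t\|e\|_\infty)\le t\qquad(0\le t\le\tfrac12).\tag{6}$$
To see this, normalize $\|e\|_\infty=1$. Then $e(z)$ has variance at least one or has mean $\pm1$. In either case its law has density at most one on $[0,\frac12]$.

Fix a good class $j$, and put $R=B^3$ and $\eta=B/R$. Let $g_c$ be a sampled function nearest to $\ell_j$, and let $\lambda_j=\|\ell_j-g_c\|_\infty>0$. Define
$$d_i=\max\Big\{\lambda_j,\frac{\|g_i-g_c\|_\infty}R\Big\},\qquad u_i=\frac{g_i-g_c}{d_i},\qquad u=\frac{\ell_j-g_c}{\lambda_j},$$
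and put $e_i=(g_i-\ell_j)/d_i=u_i-(\lambda_j/d_i)u$. Thus $\mathcal C_j=\{\max_ie_i<0\}$, $\|u\|_\infty=1$ and $\|u_i\|_\infty\le R$.

Let $\hat u_i$ be $u_i$ with its coefficients rounded down to multiples of $1/R$. There are two cases.

- If $d_i=\lambda_j$, put $\eta_i=\eta$. Here $\|e_i\|_\infty\ge1$.
- Otherwise, put $\eta_i=2B$. Here $\|e_i\|_\infty\ge R-1$.

In both cases, $|\hat u_i-u-e_i|\le\eta_i$ on $\Omega$, and $\eta\le\eta_i\le4\eta\|e_i\|_\infty$. Set
$$U=\max_i(\hat u_i-\eta_i)-u.$$
On $\Omega$ we have $\max_i(e_i-2\eta_i)\le U\le\max_ie_i$. In particular, $U\le0$ on $\mathcal C_j\cap\Omega$.

If $z\in\Omega\setminus\mathcal C_j$ and $U(z)\le\eta$, then $0\le e_i(z)\le12\eta\|e_i\|_\infty$ for some $i$. Markov's inequality gives $\mu(\Omega^c)\le(k+1)/B\le q$. By (6), for large $J$,
$$\mu(U\le\eta)\le2q+12m\eta\le3q.$$

**Step 3: choose a scale.** The function $\varphi(t)=\log\int e^{-tU}d\mu$ is smooth and convex, and $\varphi(0)=0$. For large $J$, Lemma 1 applied to $U-\eta$ gives $t^*>0$ with $\varphi(t^*)+\eta t^*\le-L$.

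Let $t_0\le t^*$ be the first positive time at which $\varphi=-L$. Convexity gives $\varphi(t_0)+\eta t_0\le0$, so $t_0\le L/\eta\le B^3$. Since $\int U\,d\mu\le(R+1)(k+1)\le B^5$, Jensen's inequality gives $t_0\ge LB^{-5}$.

Round $t_0$ down to a multiple $t_j$ of $B^{-5}$. By convexity and the choice of $t_0$,
$$-L\le\varphi(t_j)\le-Lt_j/t_0\le1-L,\qquad\varphi'(t_j)\le0.$$
Put $G_j=t_j\max_i(\hat u_i-\eta_i)$, and let $w_j$ be the linear part of $t_ju$. Then $h_{G_j,w_j}=-t_jU-\varphi(t_j)$, which is at least $L-1$ on $\mathcal C_j\cap\Omega$. Also,
$$H_{G_j}(w_j)=t_j\varphi'(t_j)-\varphi(t_j)\le L.$$

**Step 4: count.** Let $\mathcal N$ consist of all tuples that can arise in this way. The set of good classes, their indices $c$ and their scales $t_j$ can be chosen in $B^{O(J)}$ ways.

Given these, all the $\eta_i$ and $\hat u_i$, for all classes, are determined by the signs of the linear forms $p\Lambda-p'\Lambda'$. Here $p,p'$ are integers of absolute value at most $R^2$, and each of $\Lambda,\Lambda'$ is either some $\lambda_j$ or a coefficient of some $g_i-g_{i'}$. Indeed, these signs determine which term attains each maximum defining $d_i$. They also determine how each coefficient of $u_i$ compares with each grid point.

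There are $n=B^{O(1)}$ such forms in $d=(k+1)m+J$ variables. Counting the faces of a hyperplane arrangement gives at most $\sum_{i\le d}2^i\binom ni\le(2n+1)^d$ sign patterns. ∎

### B.3. Two uniform estimates

**Lemma 2.** *Let $(x,y)$ have $|x|=1$ and $E_P[xx^T]\preceq I_M/D$. Let $\varphi_1,\dots,\varphi_J\ge0$ satisfy $\int e^{\varphi_j}d\mu\le2$. Then for each fixed $S$,*
$$\mathbb E\exp\big(D\,E_P\,\varphi_y(\Theta_Sx)\big)\le2^D.$$

*Proof.* Suppose first that $P$ has finitely many atoms $(x_i,y_i)$ with masses $p_i$. Put $c_i=Dp_i$. The hypothesis $\sum_ic_ix_ix_i^T\preceq I_M$ says that the Gram matrix of the $x_i$ is at most $\operatorname{diag}(1/c_i)$. Apply (F4) with $X_i=\Theta_Sx_i$ and $F_i=e^{\varphi_{y_i}}$.

For general $P$, apply this case to the empirical measures of an i.i.d. sample, with constants $D_n\to D$. The strong law of large numbers and Fatou's lemma give the claim. ∎

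For $\gamma>0$ and $\eta\in(0,1]$, define
$$A_j=\Sigma_j^{1/2}(\Sigma_j+\eta\gamma^2I_M)^{-1/2},\qquad N_j=\gamma\|\Theta_SA_j\|.$$

**Lemma 3.** *(i) With probability at least $1-e^{-D}$, every $S$ of size $k$ satisfies*
$$\frac1J\sum_j(N_j-\gamma\sqrt k)_+^2\le\frac C\eta\Big(1+\frac{k\log K}D\Big),$$
*where $C$ is an absolute constant.*

*(ii) If $\Lambda>0$, $N_j\le\Lambda$, $|v|=1$ and $\tau>0$, then*
$$P\big(\langle v,\Theta_Sx\rangle\ge(1+\tau)\Lambda\mid y=j\big)\le\alpha_j(\gamma)+\eta/\tau^2.$$

*Proof.* (i) We have $\|A_j\|\le1$ and $\gamma\|A_j\|_F\le\eta^{-1/2}$. By (F2), $\mathbb EN_j\le\gamma\sqrt k+\eta^{-1/2}$ and $\mathrm{Var}\,N_j\le1/\eta$. Hence
$$W=\Big(\frac1J\sum_j(N_j-\mathbb EN_j)^2\Big)^{1/2}$$
has mean at most $\eta^{-1/2}$. It is $(\eta D)^{-1/2}$-Lipschitz in $\Theta_S$, because $\gamma^2J^{-1}\sum_jA_j^2\preceq\Sigma/\eta$. Apply (F2) with $t=k\log K+D$, and take a union bound over $S$.

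(ii) Write $\Theta_S^Tv=f+f'$ with $f=A_j^2\Theta_S^Tv$. Since $|f|\le\Lambda/\gamma$, the event $\langle f,x\rangle\ge\Lambda$ has conditional probability at most $\alpha_j(\gamma)$.

Since $\Sigma_j(I_M-A_j^2)^2\preceq\eta\gamma^2A_j^2$, we have $E_P[\langle f',x\rangle^2\mid y=j]\le\eta\Lambda^2$. Chebyshev's inequality bounds the probability that $\langle f',x\rangle\ge\tau\Lambda$ by $\eta/\tau^2$. ∎

### B.4. Completion of the proof

Put $\Lambda=(\sqrt{2a-\delta}+\tau)\sqrt{\log J}$. Fix $\tau$ so small that
$$\sqrt{2(1-3\tau)L}\ge(1+\tau)\Lambda.$$
The constants $s$, $\eta$ and $c$ are chosen at the end. Write $z=\Theta_Sx$.

The assumptions give $kJ^{a-\tau}\log(kJ)=o(D)$ and $J\log(kJ)\le2J\log D=o(D\log J)$. Hence
$$\log|\mathcal N|=o(D\log J).\tag{7}$$
By (F2), w.h.p. $\max_i|\Sigma^{1/2}\theta_i|=O(\sqrt{\log J})$. Then $E_P\|z\|_1=O(k\sqrt{\log J})$, so
$$P(z\notin\Omega)=o(1)\quad\text{uniformly in }S.\tag{8}$$

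For a subset $S$ and a tuple $(G_j)\in\mathcal N$, put $\nu=\bigotimes_j\nu_{G_j}$ and
$$\Phi(\tilde w_1,\dots,\tilde w_J)=E_P\big[h_{G_y,\tilde w_y}(z)_+\big].$$
Every $h=h_{G,w}$ satisfies $\int e^{h_+}d\mu\le2$. Lemma 2, Markov's inequality and a union bound show that w.h.p.
$$\int e^{D\Phi}d\nu\le K^k|\mathcal N|e^{2D}\quad\text{for all }S\text{ and all tuples in }\mathcal N.\tag{9}$$

Fix a pool satisfying (8), (9) and Lemma 3(i). Take any subset and any read-out, and obtain $G_j,w_j$ from Proposition 2. Draw the $\tilde w_j$ of Proposition 1 independently of each other and of $(x,y)$.

By (4), for large $J$ the event $h_{G_y,w_y}(z)\ge L-1$ implies one of three events.

1. *$\Delta_y\ge\tau L$.* By Proposition 1, this has probability at most $4/(\tau\sqrt s)$.

2. *$h_{G_y,\tilde w_y}(z)\ge\tau L$.* By (F3), (9) and (7), this has probability at most
$$\frac{E\Phi}{\tau L}\le\frac{3sJL+k\log K+\log|\mathcal N|+2D}{\tau LD}\le\frac c{\tau(a-3\tau)}+o(1).$$

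3. *$\langle v_y,z\rangle-\frac12|v_y|^2\ge(1-3\tau)L$.* By the inequality of arithmetic and geometric means, this forces $\langle v_y/|v_y|,z\rangle\ge(1+\tau)\Lambda$. By Lemma 3(i), the fraction of classes with $N_j>\Lambda$ is at most $Cc/(\eta\tau^2)+o(1)$. By Lemma 3(ii), the event has probability at most
$$\alpha(\gamma)+\frac\eta{\tau^2}+\frac{Cc}{\eta\tau^2}+o(1).$$

By Proposition 2, the accuracy is at most the sum of these three bounds plus $o(1)$, uniformly over subsets and read-outs. Choose $s$ large, then $\eta$ small, then $c$ small. ∎

## Appendix C. Proof of Theorem 3

Here $D=J/\gamma^2$, $\log K=o(D)$ and $\beta J/D=\beta\gamma^2\to0$. Put $D'=\sigma^2D$. By (3), Lemma 2 applies to the pair $(u,y)$ with constant $D'$.

### C.1. Part (i)

For Algorithm 1, apply Theorem 1(ii).

For the Fisher ranking, put $\bar e=J^{-1}\sum_je_j$ and $f_j=e_j-\bar e$. Let $V$ be the span of the $f_j$, which has dimension $J-1$. Then $\langle f_y,x\rangle=\gamma(1-1/J)$ and $\langle f_y-f_j,x\rangle=\gamma$ for $j\neq y$. By Appendix A, it suffices to verify (P1)–(P3).

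We have
$$v_1(i)=\frac{\gamma^2}J|\Pi_V\theta_i|^2,\qquad v_2(i)=\sigma^2E_P\langle\theta_i,u\rangle^2,$$
which gives (P1).

The function $\sqrt{v_2(i)}$ is $D^{-1/2}$-Lipschitz in $\theta_i$ and has second moment $\sigma^2$. By (F2), $v_2(i)=1+o_{\mathbb P}(1)$ uniformly over the pool. Property (P2) therefore follows from the estimate in Appendix A for the $k$ largest $\rho_i$.

For (P3), note that $\Pi_{V^\perp}x=\gamma\bar e+\sigma u$. The variables $\langle\theta_i,\bar e\rangle$ are independent of the selection and have variance $1/J$, so they are negligible.

Fix $\epsilon>0$, and apply Lemma 2 to $(u,y)$ with $\varphi_j(z)=\frac k2I(1+\epsilon)\mathbf 1\{|z|^2>(1+\epsilon)k\}$. A union bound shows that w.h.p. every $S$ satisfies
$$\tfrac k2I(1+\epsilon)\,P\big(|\Theta_Su|^2>(1+\epsilon)k\big)\le\frac{k\log K}{D'}+2=o(k).$$
This proves (P3). ∎

### C.2. Part (ii)

Selection can enlarge the class means or reshape the within-class variation. We bound the two effects jointly. Put
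$$b=(1+\delta)\beta,\qquad\lambda=1-\frac1b\ge\frac\delta{1+\delta},\qquad\kappa=\frac{I(1+\delta)}{1+\delta}.$$
By (1), $I(\beta)+\log b\le(1-\kappa)(b-1)$. Since $k\le2\log J/(b\gamma^2)$, this gives
$$\frac1D\Big(k\log K+\frac{kJ}2\log b\Big)\le\lambda(1-\kappa)\log J.\tag{10}$$

Rescale the features and write
$$z=\Theta_Sx/\sigma=m_y+\xi,\qquad m_j=\gamma\Theta_Se_j/\sigma,\qquad\xi=\Theta_Su.$$
Use Proposition 2 with $a=1$ and $\tau=\kappa/6$. Since $D\ge kJ/(2\log J)$ and $D/J\to\infty$, both (7) and (8) remain valid.

**A joint bound.** For $(G_j)\in\mathcal N$, put $G_j'=G_j(m_j+\cdot)$. Let $\nu=\bigotimes_j\nu_{G_j'}$ and
$$\Phi(\tilde w_1,\dots,\tilde w_J)=E_P\big[h_{G_y',\tilde w_y}(\xi)_+\big].$$
For fixed $S$, the vectors $m_j$ are independent of the map $u\mapsto\Theta_Su$. Moreover, $D'E_P|m_y|^2=\sum_j|\Theta_Se_j|^2$ has law $\chi^2_{kJ}$. Applying Lemma 2 conditionally on the $m_j$, we get
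$$\mathbb E\int\exp\Big(D'\big[\tfrac\lambda2E_P|m_y|^2+\Phi\big]\Big)d\nu\le b^{kJ/2}\,2^{D'}.$$
Now apply Markov's inequality, a union bound, (F3), (7) and (10). With high probability, for all $S$, all tuples in $\mathcal N$ and all laws $\pi$ of $(\tilde w_j)$,
$$\tfrac12E_P|m_y|^2+\int\Phi\,d\pi\le(1-\kappa+o(1))\log J+\frac{\mathrm{KL}(\pi\|\nu)}{\lambda D'}.\tag{11}$$
Here we divided by $\lambda\le1$ and used $\Phi\ge0$. Taking $\pi=\nu$ shows that $E_P|m_y|^2\le2\log J$ for large $J$.

**A contradiction.** Fix a pool satisfying (8), (11) and Lemma 3(i) with $\eta=1$. Suppose that some subset and read-out have top-$r$ accuracy above $1-\epsilon$. For large $J$, Proposition 2 gives $G_j,w_j$ such that the event
$$\mathcal E=\{h_{G_y,w_y}(z)\ge L-1\}$$
has probability at least $1-2\epsilon$.

Let $\bar z_j$ be the mean of $p_{G_j,w_j}$. By (F3), $|\bar z_j|^2\le2L$. Put $w_j'=w_j-m_j$. Then $p_{G_j',w_j'}$ is the translate of $p_{G_j,w_j}$ by $-m_j$, and
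$$h_{G_j,w_j}(m_j+\xi)=h_{G_j',w_j'}(\xi)+\langle m_j,\xi\rangle+\tfrac12|m_j|^2.$$
It follows that
$$H_{G_j'}(w_j')=H_{G_j}(w_j)-\langle m_j,\bar z_j\rangle+\tfrac12|m_j|^2\le2L+|m_j|^2.$$
The average of the right-hand side over $j$ is at most $4\log J$.

Apply Proposition 1 independently to each $(G_j',w_j')$, and let $\pi$ be the joint law of the $\tilde w_j$. Then $\mathrm{KL}(\pi\|\nu)\le12sJ\log J=o(D'\log J)$, and $Ev_j=\bar z_j-m_j$. Averaging (4) over $\pi$ and integrating over $\mathcal E$ gives
$$(1-2\epsilon)(L-1)\le\tfrac12E_P|m_y|^2+\int\Phi\,d\pi+\frac{16\log J}{\sqrt s}+E_P\big[\langle\bar z_y,\xi\rangle\mathbf 1_{\mathcal E}\big].\tag{12}$$

It remains to bound the last term. Since $\Sigma_j\preceq J\Sigma\preceq\gamma^2I_M$, we have $\sigma^2E_P[uu^T\mid y=j]\preceq\Sigma_j\preceq2\gamma^2A_j^2$. By Lemma 3(i) and (10),
$$E_P\langle\bar z_y,\xi\rangle^2\le\frac{4L}{\sigma^2J}\sum_jN_j^2=O(\log^2J).$$
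The variable $\langle\bar z_y,\xi\rangle$ has mean zero by (3), and $P(\mathcal E^c)\le2\epsilon$. By the Cauchy–Schwarz inequality, the last term of (12) is therefore $O(\sqrt\epsilon\log J)$, with an absolute constant.

Substitute (11) into (12) and divide by $\log J$. This gives
$$(1-2\epsilon)\Big(1-\frac\kappa2\Big)\le1-\kappa+\frac{16}{\sqrt s}+O(\sqrt\epsilon)+o(1).$$
The inequality fails when $s$ is large and $\epsilon$ is small in terms of $\kappa$, which depends only on $\delta$. ∎

## References

[1] M. A. Omidi, B. Seyfe, S. Valaee, Random feature pruning for multi-class classification, arXiv:2610.15101 (2026).

[2] A. Rahimi, B. Recht, Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning, NeurIPS (2008).

[3] A. Dempster, D. F. Schmidt, G. I. Webb, MINIROCKET: A very fast (almost) deterministic transform for time series classification, KDD (2021).

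[4] G. Uribarri, F. Barone, A. Ansuini, E. Fransén, Detach-ROCKET: Sequential feature selection for time series classification with random convolutional kernels, Data Min. Knowl. Discov. (2024).

[5] R. I. Arriaga, S. Vempala, An algorithmic theory of learning: Robust concepts and random projection, Mach. Learn. 63 (2006).

[6] M.-F. Balcan, A. Blum, S. Vempala, Kernels as features: On kernels, margins, and low-dimensional mappings, Mach. Learn. 65 (2006).

[7] Q. Shi, C. Shen, R. Hill, A. van den Hengel, Is margin preserved after random projection?, arXiv:1206.4651 (2012).

[8] P. Kamath, O. Montasser, N. Srebro, Approximate is good enough: Probabilistic variants of dimensional and margin complexity, arXiv:2003.04180 (2020).

[9] X. Chang, Y. Li, S. Oymak, C. Thrampoulidis, Provable benefits of overparameterization in model compression, arXiv:2012.08749 (2020).

[10] H. Jeong, Y.-H. Kim, Sparse linear representation, arXiv:0905.1990 (2009).

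[11] F. Abramovich, M. Pensky, Classification with many classes: Challenges and pluses, arXiv:1506.01567 (2015).

[12] G. Moryoussef, A. Kipnis, Multiclass classification with rare useful features, arXiv:2611.02255 (2026).

[13] T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965).

[14] J.-P. Nadal, A. Rau, Storage capacity of a Potts-perceptron, J. Phys. I France 1 (1991) 1109–1121.

[15] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).

[16] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu, Sharp capacity thresholds in linear associative memory, arXiv:2605.05189 (2026).

[17] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel, Implicit regularization of random feature models, ICML (2020).

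[18] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it, arXiv:2512.03325 (2025).

[19] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973).

[20] H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, J. Funct. Anal. 22 (1976).

[21] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[22] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).

[23] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015), arXiv:1306.2410.

[24] R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geom. Funct. Anal. 28 (2018).

[25] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle (1980–1981).

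[26] S. Brazitikos, G. Chasapis, Sharp estimates for the Cramér transform of log-concave measures and geometric applications, preprint (2024).

[27] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989).
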